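# How Many Snapshots Does Multi-Application Allocation in Shared Sensor Networks Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Applications in a shared sensor network can be allocated to nodes so as to maximize a Quality of Monitoring (QoM) given by variance reduction. This objective depends on kernel matrices that must first be estimated. We ask how many independent Gaussian snapshots of the $n$ nodes a near optimal allocation requires. Fix the accuracy and the number of applications, and let the bandwidth carry $k$ equal-rate assignments, with $k$ at most a small fraction of $n$. (1) For arbitrary kernels and memory constraints, $O((k+\sqrt n)\log(n/k))$ snapshots suffice, with no assumption on eigenvalues. This is tight for two applications and approximation ratios of at least $3/4$. (2) For attractive kernels, whose partial correlations are nonnegative, and without memory constraints, the answer is $\min(\sqrt n,n/k)$ up to logarithmic factors. Choosing more sensors then takes less data. A small constant fraction of the nodes can be chosen from $\Theta(\log n)$ snapshots, whereas arbitrary kernels need $\Omega(n)$. (3) Substituting sample covariances into the objective can require $\Omega(n)$ snapshots even when $k=1$. The results concern the amount of data. We do not claim polynomial running time.

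**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Multivariate statistics; C.2.1 [Computer-Communication Networks]: Network Architecture and Design

**General Terms:** Algorithms, Theory

**Keywords:** Shared Sensor Network, Variance Reduction, Sample Complexity

## 1. INTRODUCTION

Xu, Saifullah, Chen, Lu and Bhattacharya [1] formulated the problem of allocating several applications to one sensor network under memory and bandwidth constraints. Each application enters their objective through its kernel matrix, the covariance of its readings. In their experiments, the kernels of 20 nodes come from one day of data, about 1000 readings per node. They note that the number of observations has to be large enough, and leave open how large.

The question matters because a newly arrived application has no kernel and must wait for pilot data. Call one simultaneous reading at all $n$ nodes a *snapshot*. One might expect to need at least $n$ snapshots, since with fewer the sample covariance is singular. We show that far fewer can suffice.

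We provide three results. 1) We give a bias-corrected rule for arbitrary kernels and for all the constraints of [1]. 2) We prove that for attractive kernels some near optimal allocation is insensitive to large errors in the kernel, provided that the bandwidth is not too small and no node short of memory carries much of the variance. This yields a second rule that can need much less data. 3) We prove lower bounds that match the first rule up to a constant and, when the bandwidth is large, the second up to logarithms. Table 1 shows the outcome for equal rates.

| Kernels | Memory constraints | $k\le\sqrt n$ | $k\ge\sqrt n$ |
|---|---|---|---|
| arbitrary | allowed | $\Theta(\sqrt n\log n)$ | $\Theta(k\log\frac nk)$ |
| arbitrary | none | $\Theta(\sqrt n\log n)$ | $\Omega(k)$ and $O(k\log\frac nk)$ |
| attractive | none | $\Theta(\sqrt n\log n)$ | $\Omega(\frac nk\log n)$ and $O(\frac nk\log n\log\frac nk)$ |

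*Table 1: Snapshots needed for a fixed ratio $\alpha\in[3/4,1)$ when the bandwidth carries $k\le n/C(\alpha)$ assignments. The number of applications is at most a fixed $p\ge2$.*

The last entry is the hardest. The correlations that decide the allocation can be of order $k/n$, while $n/k$ snapshots resolve a single correlation only to about $\sqrt{k/n}$. We therefore write the predictor as a mixture of nonnegative rank-one matrices and bound the sampling error on each of them as a whole.

## 2. RELATED WORK

### 2.1 Sensor Selection

Gaussian sensor placement with a known kernel was studied by Guestrin *et al.* [2]. Variance reduction is monotonic [1], but it is not submodular for every kernel [3]. It is submodular for attractive kernels [4, 5], which include Gaussian Markov random fields built from graph Laplacians. These are thus a natural class on which the submodularity used in [1] holds.

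The closest work on an unknown kernel is by Ghosh *et al.* [6]. They estimate the residual variance of a subset by the classical unbiased estimator, which also underlies the adjusted $R^2$ and our first rule. For unit variances, their tail bound and a union bound give error $\epsilon k$ on all $k$-subsets from $O((n^2/k)\log(n/k))$ snapshots, for fixed $\epsilon$. Theorem 2 needs $O((k+\sqrt n)\log(n/k))$ for a near optimal choice, and it allows arbitrary variances. Sood and Hastie [7] treat column subset selection as estimation in a generative model, which we do not assume.

### 2.2 Estimation from Few Samples

Kong and Valiant [8] estimate the explained variance of one response from $O(\sqrt d)$ samples of $d$ isotropic covariates. Our $\sqrt n$ is a related effect, with many responses and a search over subsets. For attractive kernels, maximum likelihood is defined with very few samples [9]. With $m$ samples and correlations bounded away from one, it attains symmetrized Stein loss $O(\sqrt{\log n/m})$ per coordinate [10]. That result concerns a different loss and does not state a guarantee for selection.

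We borrow sampling in proportion to variance from Frieze *et al.* [11] and walk expansions from Malioutov *et al.* [12]. One of our lower bounds is a Gaussian version of ramp secret sharing [13]. To our knowledge, the bounds in Table 1 and the stability property in Theorem 1 are new.

## 3. PROBLEM FORMULATION

There are $p$ applications and $n$ nodes. An *assignment* is a pair $e=(t,j)$ of an application and a node. An *allocation* $A$ is a set of assignments, and $A_t$ is the set of nodes it gives to application $t$.

The readings of application $t$ have law $N(0,K_t)$ with $K_t\succ0$. We absorb the application weights into the $K_t$ by rescaling the readings. Let $K$ be block diagonal with blocks $K_t$, let $\sigma$ be the vector with entries $\sigma_e=\sqrt{K_{ee}}$, and let $T=\operatorname{tr}K$. The QoM of [1] is

$$Q_K(A)=\sum_tQ_t(A_t)=\operatorname{tr}(K_{\cdot A}K_{AA}^{-1}K_{A\cdot})=\max_B\,\big[2\operatorname{tr}(BK)-\operatorname{tr}(BKB^{\top})\big],\tag{1}$$

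where $B$ ranges over matrices that vanish outside the columns in $A$. The bracket equals $T-\mathbb E\|X-BX\|^2$ for $X\sim N(0,K)$. We write $Q$ for $Q_K$.

Each node has a knapsack constraint for memory, which involves only the assignments to that node. There are also at most $n$ bandwidth constraints, normalized as $\sum_{e\in A}o_i(e)\le1$ with $o_i(e)\ge0$. As in [1], every single assignment is feasible. Let $\mathbf{Opt}$ be the largest QoM of a feasible allocation. We use two parameters:

- $k$ is the largest size of a feasible allocation;
- $r\in\{1,\dots,n\}$ satisfies $o_i(e)\le1/r$ for all $i$ and $e$.

Any one application can run on any $r$ nodes, so $r\le k$. A star with equal rates, no interference and bandwidth for $k\le n$ assignments has $r=k$. This is the case shown in Table 1.

**Definition 1.** *An instance is* attractive *if all off-diagonal entries of $K^{-1}$ are at most zero.*

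**Definition 2.** *A node is* contested *if its memory cannot hold all $p$ applications together. An instance is* spread *if $\sum_t\sigma_{(t,j)}^2\le T/r$ for every contested node $j$.*

An instance is spread if it has no memory constraints, or if each application has the same variance at all nodes.

A *rule* knows the constraints, receives $m$ independent snapshots of each application, and returns a feasible allocation. Snapshots of different applications may be dependent. The rule is *$\alpha$-accurate* on a class of instances if, on each of them, it attains $Q\ge\alpha\,\mathbf{Opt}$ with probability at least $2/3$. We write $\hat K_t$ for the matrix of empirical second moments, and $\hat K$ for the block diagonal matrix formed from these. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 4. THEORETICAL PROPERTIES

### 4.1 Random Sampling

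We first bound $\mathbf{Opt}$ from below by considering random allocations.

**Lemma 1.** *Let $X\sim N(0,K)$. Suppose that some data determine a vector $X+\zeta$, where $\zeta$ is centered, is uncorrelated with $X$, and has covariance at most $\tau I$. Then the expected conditional covariance of $X$ given the data is at most $R_\tau=(K^{-1}+I/\tau)^{-1}$. If $\lambda_i$ are the eigenvalues of $K$, then*

$$\operatorname{tr}(K-R_\tau)=\sum_i\frac{\lambda_i^2}{\lambda_i+\tau}=\frac1\tau\operatorname{tr}(KR_\tau).$$

*Proof.* The estimator $K(K+\tau I)^{-1}(X+\zeta)$ has error covariance at most $(\tau^2K+\tau K^2)(K+\tau I)^{-2}=R_\tau$. The conditional mean does at least as well. The identities follow by diagonalizing $K$. $\square$

**Lemma 2.** *We have $T\le(np/r)\,\mathbf{Opt}$, and $\|K_t\|_F\le(1+\sqrt n/r)\,\mathbf{Opt}$ for every $t$.*

*Proof.* Fix $t$ and put $T_t=\operatorname{tr}K_t$ and $F=\|K_t\|_F$. Running $t$ on its $r$ nodes of largest variance gives $\mathbf{Opt}\ge(r/n)T_t$. This proves the first claim.

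Next draw $r$ nodes independently, choosing $j$ with probability $\sigma_j^2/T_t$. For a drawn node $j$, form the vector with $T_tX_j/\sigma_j^2$ in position $j$ and zeros elsewhere. It has conditional mean $X$ and second moment matrix $T_tI$. The average of the $r$ vectors therefore satisfies Lemma 1 with $\tau=T_t/r$. The drawn nodes are feasible for $t$, and $\lambda_i\le F$, so

$$\mathbf{Opt}\ge\frac{F^2}{F+T_t/r}\ge\frac{F^2}{F+n\,\mathbf{Opt}/r^2}.$$

Solving for $F$ gives the second claim. $\square$

### 4.2 Attractive Kernels

The following facts are known [4, 5, 12]. We recall the proof for completeness.

**Lemma 3.** *Let $K$ be attractive and $M=K^{-1}$.*

*(i) For every nonnegative diagonal $D$, the matrix $(M+D)^{-1}$ has nonnegative entries. So does the optimal $B$ in (1).*

*(ii) $Q$ is subadditive. For every $A^*$ there are numbers $y_e\ge0$ with $\sum_{e\in A}y_e\le Q(A)$ for all $A\subseteq A^*$, with equality at $A=A^*$.*

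*Proof.* For large $s$, the matrix $W=I-M/s$ has nonnegative entries and norm less than one. Hence $K=s^{-1}\sum_{i\ge0}W^i$ is nonnegative. The same argument applies to $M+D$ and to principal submatrices of $M$. The coefficients of the regression on $A$ are $-(M_{\bar A\bar A})^{-1}M_{\bar AA}$, which proves (i).

Since $Q(A)=\operatorname{tr}K-\operatorname{tr}(M_{\bar A\bar A})^{-1}$, the number $sQ(A)$ is the total $W$-weight of the rooted closed walks that meet $A$. This is subadditive in $A$. To define $y$, charge each walk that meets $A^*$ to one element of $A^*$ that it visits. $\square$

### 4.3 Stability

Write $\|u\|_K=\sqrt{u^{\top}Ku}$ and $|u|_\sigma=\sum_e\sigma_e|u_e|$. Call a block diagonal $K'\succeq0$ *$\xi$-close* to $K$ if

$$\big|\,\|u\|_{K'}-\|u\|_K\big|\le\xi\,|u|_\sigma\tag{2}$$

for every $u$ supported on a single application. Section 5.2 shows that $\hat K$ satisfies (2) with $\xi$ about $\sqrt{\log(np)/m}$. Define

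$$\Psi=\frac kr\cdot\frac{T}{\mathbf{Opt}},\qquad\text{so that}\qquad1\le\Psi\le\frac{knp}{r^2}$$

by Lemma 2. When $k=r$, this is the reciprocal of the fraction of variance that the best allocation explains.

**Theorem 1.** *Let $0<\epsilon<1/2$. Consider an attractive, spread instance with $r\ge C\epsilon^{-2}\log(2n)$, and let $\xi^2\le c\,\epsilon^5/(\Psi\log2\Psi)$. Then there is a feasible $A$ such that $Q_{K'}(A)\ge(1-\epsilon)\mathbf{Opt}$ for every $K'\succ0$ that is $\xi$-close to $K$.*

The matrix $K'$ need not be attractive.

*Proof.* After rescaling $\epsilon$, it suffices to prove $Q_{K'}(A)\ge(1-O(\epsilon))\mathbf{Opt}$ under the assumptions

$$\epsilon\le\tfrac1{25},\qquad r\ge\epsilon^{-2}\ln(4n),\qquad\xi^2\le\frac{\epsilon^5}{\Psi\ln3\Psi}.$$

Let $M=K^{-1}$. The proof has three parts.

**Part 1: The allocation.** We replace a small part of an optimal allocation $A^*$ by random assignments, which control the large eigenvalues of $K$.

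Put $h=\epsilon r$ and $x_e=\min(1,h\sigma_e^2/T)$. Form a random set $H$ that contains each $e$ with probability $x_e$, independently across nodes. At a contested node the $x_e$ sum to at most $h/r=\epsilon$, so there we make the choices mutually exclusive. Then $\mathbb E|H|\le h$, and every subset of $H$ of size at most $r$ is feasible.

Let $D_H$ be diagonal, with entry $h/(Tx_e)$ for $e\in H$ and zero elsewhere. Observe each $X_e$ with $e\in H$ through independent Gaussian noise of variance $Tx_e/h$. The conditional covariance of $X$ is then $G_H=(M+D_H)^{-1}$.

Divide each observation by $x_e$, and put zeros outside $H$. The result is an unbiased estimate of $X$. Its errors are uncorrelated, because the choices are independent across nodes and $K$ is block diagonal. Their variances are $(1/x_e-1)\sigma_e^2+T/h\le2T/h$. Lemma 1 with $\tau=2T/h$ gives $\mathbb EG_H\preceq R_\tau$. By subadditivity,

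$$\operatorname{tr}(K-R_\tau)\le\mathbb E\,Q(H)\le\mathbb E(1+|H|/r)\,\mathbf{Opt}\le2\,\mathbf{Opt}.$$

Hence $\mathbb E\operatorname{tr}(KG_H)\le\operatorname{tr}(KR_\tau)\le4T\,\mathbf{Opt}/h$.

Now delete each element of $A^*$ independently with probability $5\epsilon$. Also delete all elements at contested nodes used by $H$. Call the remainder $A_0$, and take $y$ from Lemma 3. The expected deleted $y$-weight is at most $6\epsilon\,\mathbf{Opt}$. By Markov's inequality, each of the statements

$$|H|\le4h,\qquad\Phi:=\operatorname{tr}(KG_H)\le\frac{16T\,\mathbf{Opt}}{\epsilon r},\qquad Q(A_0)\ge(1-24\epsilon)\mathbf{Opt}\tag{3}$$

fails with probability at most $1/4$.

Every bandwidth constraint has $\sum_{e\in A^*}o_i(e)^2\le1/r$. By Hoeffding's inequality, the probability that $A_0$ puts load more than $1-4\epsilon$ on any of them is at most $ne^{-2\epsilon^2r}<1/4$. Fix an outcome in which all four statements hold. Then $A=A_0\cup H$ is feasible.

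**Part 2: The predictor.** Let $D$ be $D_H$ plus the diagonal matrix with entry $1/(\epsilon\sigma_e^2)$ for $e\in A_0$. Then

$$S:=\sigma^{\top}D\sigma\le k/\epsilon+|H|+h\le2k/\epsilon.$$

Put $\nu_0=\epsilon^2r/T$ and

$$G_0=(M+D)^{-1},\qquad G=(M+D+\nu_0I)^{-1},\qquad B=GD.$$

The matrix $B$ is nonnegative and block diagonal, and it vanishes outside the columns in $A$.

Let $Y$ consist of the readings in $A$, with independent Gaussian noise of variances $1/D_{ee}$, padded with zeros. The conditional mean of $X$ given $Y$ is $G_0DY$. It has covariance $K-G_0$ and mean squared error $\operatorname{tr}G_0$.

For comparison, apply the noiseless regression on $A_0$ to $Y$, and let $\beta_l$ be its coefficient vectors. Both $\beta_l$ and $K$ are nonnegative, so the noise adds at most

$$\epsilon\sum_{l,e}\beta_{le}^2\sigma_e^2\le\epsilon\sum_l\beta_l^{\top}K\beta_l=\epsilon\,Q(A_0)$$

to its error. Thus $T-\operatorname{tr}G_0\ge(1-\epsilon)Q(A_0)$.

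Since $BY=(I-\nu_0G)G_0DY$, using $BY$ in place of the conditional mean adds error

$$\nu_0^2\operatorname{tr}\big(G^2(K-G_0)\big)\le\nu_0\operatorname{tr}(GK)\le\nu_0\Phi\le16\epsilon\,\mathbf{Opt}.$$

Here we used $\nu_0G^2\preceq G\preceq G_H$. Removing the noise from $Y$ can only reduce the error of $B$. Therefore

$$2\operatorname{tr}(BK)-\operatorname{tr}(BKB^{\top})\ge(1-41\epsilon)\mathbf{Opt}.\tag{4}$$

We record two further bounds. Since $0\preceq I-\nu_0G\preceq I$,

$$\operatorname{tr}(BKB^{\top})\le\mathbb E\|BY\|^2\le\operatorname{tr}(K-G_0)\le Q(A)\le\mathbf{Opt}.\tag{5}$$

Since $D\preceq G^{-1}$ and $\nu_0G^2\preceq G$,

$$(D\sigma)^{\top}G(D\sigma)\le S,\qquad\|B\sigma\|^2\le S/\nu_0\le2\epsilon^{-3}\Psi\,\mathbf{Opt}.\tag{6}$$

**Part 3: The perturbation.** Put $\Delta=K'-K$. By (1) and (4), it suffices to show that $\operatorname{tr}(B\Delta B^{\top})$ and $\operatorname{tr}(B\Delta)$ are $O(\epsilon)\mathbf{Opt}$ in absolute value.

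For $u,v$ supported on one application, (2) gives

$$|u^{\top}\Delta u|\le2\xi|u|_\sigma\|u\|_K+\xi^2|u|_\sigma^2,\tag{7}$$

$$|u^{\top}\Delta v|\le2\xi\big(|u|_\sigma\|v\|_K+\|u\|_K|v|_\sigma\big)+2\xi^2|u|_\sigma|v|_\sigma.\tag{8}$$

To obtain (8), scale so that $|u|_\sigma=|v|_\sigma=1$ and apply (7) to $u+v$ and $u-v$. In particular, $|\Delta_{ef}|\le6\xi\sigma_e\sigma_f$.

Apply (7) to the rows of $B$. They are nonnegative, so the Cauchy–Schwarz inequality, (5) and (6) give

$$|\operatorname{tr}(B\Delta B^{\top})|\le2\xi\|B\sigma\|\sqrt{\mathbf{Opt}}+\xi^2\|B\sigma\|^2=O(\epsilon)\mathbf{Opt}.$$

For the linear term, let $G_\nu=(G^{-1}+\nu I)^{-1}$ for $\nu>0$. These matrices commute, and they are nonnegative by Lemma 3. Integrating each eigenvalue gives

$$G=\int_0^\infty\!2\nu G_\nu^3\,d\nu=\int_0^\infty\!G_\nu^2\,d\nu=3\int_0^\infty\!\nu^2G_\nu^4\,d\nu,\qquad G^2=6\int_0^\infty\!\nu G_\nu^4\,d\nu.\tag{9}$$

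Split the first integral at $\Lambda=S/\mathbf{Opt}$, and write $G=G^{\rm low}+G^{\rm high}$.

The matrix $G^{\rm high}$ is nonnegative and positive semidefinite. It is at most $G$ and at most $(2/\Lambda)I$ in the semidefinite order. Using (6) and $T\le\Psi\,\mathbf{Opt}$,

$$|\operatorname{tr}(G^{\rm high}D\Delta)|\le6\xi\,\sigma^{\top}G^{\rm high}D\sigma\le6\xi\sqrt{2T/\Lambda}\,\sqrt S=O(\epsilon)\mathbf{Opt}.$$

For the other part, let $u_l$ and $v_l$ be the $l$th columns of $G_\nu$ and $DG_\nu^2$. They are nonnegative, they lie in the same application, and

$$G^{\rm low}D=\int_0^\Lambda2\nu\sum_lu_lv_l^{\top}\,d\nu.$$

Put $J=\ln(1+\Lambda/\nu_0)$. By (6), $J\le\ln(3\Psi/\epsilon^3)\le\epsilon^{-3}\ln3\Psi$. From $\|G_\nu\|\le1/(\nu_0+\nu)$ and (5), (6), (9),

$$\begin{aligned}
\int_0^\Lambda\nu\sum_l|u_l|_\sigma^2\,d\nu&=\int_0^\Lambda\nu\|G_\nu\sigma\|^2\,d\nu\le TJ,\\
\int_0^\infty\nu\sum_l\|v_l\|_K^2\,d\nu&=\tfrac16\operatorname{tr}(BKB^{\top})\le\mathbf{Opt},\\
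\int_0^\infty\sum_l\|u_l\|_K^2\,d\nu&=\operatorname{tr}(KG)\le\Phi,\\
\int_0^\infty\nu^2\sum_l|v_l|_\sigma^2\,d\nu&=\tfrac13(D\sigma)^{\top}G(D\sigma)\le S.
\end{aligned}$$

Apply (8) to each pair $u_l,v_l$, and then apply Cauchy–Schwarz over $l$ and $\nu$. This gives

$$|\operatorname{tr}(G^{\rm low}D\Delta)|\le4\xi\Big(\sqrt{TJ\,\mathbf{Opt}}+\sqrt{\Phi S}\Big)+2\xi^2\,\sigma^{\top}B\sigma.$$

We have $TJ\le\epsilon^{-3}\Psi\ln(3\Psi)\mathbf{Opt}$. By (3), $\Phi S\le32\epsilon^{-2}\Psi\,\mathbf{Opt}^2$. By (6), $\sigma^{\top}B\sigma\le\sqrt T\|B\sigma\|\le2\epsilon^{-3/2}\Psi\,\mathbf{Opt}$. The bound on $\xi$ therefore makes every term $O(\epsilon)\mathbf{Opt}$. $\square$

## 5. ALLOCATION RULES

### 5.1 The Adjusted Rule

Let $\mathbf X$ be the $m\times n$ data matrix of application $t$, and let $a=|A_t|<m$. Let $\Pi$ project $\mathbb R^m$ onto the span of the columns of $\mathbf X$ in $A_t$. Substituting $\hat K_t$ into (1) gives the *plug-in* value $\hat Q_t=\|\Pi\mathbf X\|_F^2/m$. The *adjusted* value is

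$$\tilde Q_t=\hat Q_t-\frac{a}{m-a}\big(\operatorname{tr}\hat K_t-\hat Q_t\big).$$

The adjusted rule maximizes $\tilde Q(A)=\sum_t\tilde Q_t(A_t)$ over feasible allocations. For one application and a fixed size $a$, the two values rank subsets identically. The correction matters when applications compete, as Theorem 5 shows.

**Theorem 2.** *Let $0<\epsilon,\delta<1/2$. For arbitrary kernels, suppose that*

$$m\ge\frac C{\epsilon^2}\cdot\frac kr\,(r+\sqrt n)\log\frac{np^2}{k\delta}.$$

*Then with probability at least $1-\delta$, every feasible $A$ satisfies $|\tilde Q(A)-Q(A)|\le\frac\epsilon2\mathbf{Opt}$. In that event the adjusted rule attains $(1-\epsilon)\mathbf{Opt}$.*

*Proof.* For a standard Gaussian vector $z$ and a symmetric matrix $U$,

$$\Pr\big[\,|z^{\top}Uz-\operatorname{tr}U|>2\|U\|_F\sqrt x+2\|U\|x\,\big]\le2e^{-x}.\tag{10}$$

This is the Chernoff bound of [14]. It holds for eigenvalues of either sign, because $\ln\mathbb Ee^{s(z_1^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$.

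Let $F=\max_t\|K_t\|_F$. Fix $t$ and a set $A_t$ of size $a$, where $1\le a\le k\le m/2$. Put $q=Q_t(A_t)$.

Write $\mathbf X=\mathbf Y+\mathbf E$, where the rows of $\mathbf Y$ are the conditional means given the readings in $A_t$. Then $\Pi\mathbf Y=\mathbf Y$, and $\mathbf E$ is independent of $(\mathbf Y,\Pi)$. The row covariances $P$ of $\mathbf Y$ and $R$ of $\mathbf E$ satisfy $P+R=K_t$ and $\operatorname{tr}P=q$. With $V=\Pi-\frac a{m-a}(I-\Pi)$,

$$\tilde Q_t-q=\Big(\frac1m\|\mathbf Y\|_F^2-q\Big)+\frac2m\operatorname{tr}(\mathbf Y^{\top}\mathbf E)+\frac1m\operatorname{tr}(\mathbf E^{\top}V\mathbf E).$$

Note that $\operatorname{tr}V=0$, $\|V\|\le1$ and $\|V\|_F^2\le2a$. The three terms are centered Gaussian quadratic forms, the last one conditionally on $\Pi$. Each has operator norm at most $F/m$. Their squared Frobenius norms are, in order,

$$\frac{\|P\|_F^2}m\le\frac{qF}m,\qquad\frac{2\operatorname{tr}(PR)}m\le\frac{2qF}m,\qquad\frac{\|V\|_F^2\|R\|_F^2}{m^2}\le\frac{2aF^2}{m^2}.$$

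By (10), for $x\ge a$ and with probability at least $1-6e^{-x}$,

$$|\tilde Q_t-q|\le5\sqrt{\frac{qFx}m}+\frac{9Fx}m\le\frac\epsilon4q+\frac{34Fx}{\epsilon m}.$$

Take $x=x(a)=a\ln(12enp/(a\delta))$. Since $\binom na\le(en/a)^a$, this bound holds for all $t$ and all such $A_t$ simultaneously, except with probability $6p\sum_{a\ge1}(\delta/12p)^a\le\delta$. For a feasible allocation, concavity gives $\sum_tx(|A_t|)\le k\ln(12enp^2/(k\delta))$. Summing over $t$ and bounding $F$ by Lemma 2 completes the proof. $\square$

### 5.2 The Robust Rule

The robust rule takes a failure probability $\delta$ and has three steps.

**Step 1** Compute $\hat K$, and put $\xi_0=C_0\sqrt{\log(np/\delta)/m}$ for a sufficiently large absolute constant $C_0$.

**Step 2** Let $\mathcal C$ be the set of positive definite block diagonal matrices that are $2\xi_0$-close to $\hat K$. Here closeness is measured with the empirical standard deviations $\hat\sigma$.

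**Step 3** Return a feasible $A$ that maximizes $\inf_{K'\in\mathcal C}Q_{K'}(A)$.

The rule does not need to know $\Psi$.

**Theorem 3.** *Let $0<\epsilon,\delta<1/2$. Consider an attractive, spread instance with $r\ge C\epsilon^{-2}\log(2n)$, and suppose that*

$$m\ge C\epsilon^{-5}\,\Psi\log(2\Psi)\log\frac{np}\delta.$$

*Then the robust rule attains $(1-\epsilon)\mathbf{Opt}$ with probability at least $1-\delta$.*

*Proof.* We use the matrix deviation inequality [15]. Let $Z$ be an $m\times n$ standard Gaussian matrix, and let $\mathcal T$ be a subset of the unit ball with Gaussian width $w$. For $s\ge1$, with probability at least $1-2e^{-s^2}$,

$$\sup_{x\in\mathcal T}\big|\,\|Zx\|-\sqrt m\,\|x\|\,\big|\le C(w+s).$$

Apply this to $\mathcal T=\{K_t^{1/2}u:|u|_\sigma\le1\}$. This set is the convex hull of $2n$ unit vectors, so $w\le\sqrt{2\ln2n}$. A union bound over $t$ shows that $\hat K$ is $\xi_0$-close to $K$ with probability at least $1-\delta$.

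Assume this event. Since $\xi_0\le1/2$, we have $\sigma/2\le\hat\sigma\le3\sigma/2$. Hence $K\in\mathcal C$, and every member of $\mathcal C$ is $4\xi_0$-close to $K$. By Theorem 1, the maximum in Step 3 is at least $(1-\epsilon)\mathbf{Opt}$. Since $K\in\mathcal C$, the returned allocation has at least this true QoM. $\square$

In particular, suppose that the hypotheses of Theorem 3 hold with $k=O(r)$, and that the best allocation explains a constant fraction of the variance. Then $O(\log(np))$ snapshots suffice for fixed $\epsilon$ and $\delta$.

## 6. LOWER BOUNDS

We now compare the two rules with every possible rule. All instances below are stars with a single bandwidth constraint.

**Theorem 4.** *For each $\alpha\in(0,1)$ there are $c,C>0$, depending only on $\alpha$, such that the following holds for $1\le r\le k\le n/C$. A rule that is $\alpha$-accurate on the instances with parameters $n,k,r$ in the stated class needs*

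*(a) $m\ge c\,\frac kr\min(\sqrt n,\frac nr)\log\frac{\max(n,r^2)}k$, for one attractive application without memory constraints;*

*(b) $m>k/2$, for one arbitrary application without memory constraints, if $k\ge2$;*

*(c) $m\ge\frac k4\ln\frac nk$, for two attractive applications and one contested node, if $k\ge2$ and $\alpha\ge3/4$.*

Parts (a) and (c) show that Theorem 2 is optimal in $n$, $k$ and $r$ up to a constant, for fixed $p\ge2$ and fixed accuracy. Part (a) shows that Theorem 3 is optimal up to logarithms when $r\ge\sqrt n$. Parts (b) and (c) show that Theorem 3 needs both attractiveness and spread. Taking $r=k$ gives Table 1.

In each part we draw a random instance and show that every rule succeeds with average probability below $2/3$.

### 6.1 Hidden Good Sensors

Let $f_1,\dots,f_d$ be independent standard Gaussian factors. A node has *loading* $\gamma$ on $f_i$ if its reading is a positive multiple of $\sqrt\gamma f_i+\sqrt{1-\gamma}\,z$, with its own independent standard noise $z$. Observing nodes with loadings $\gamma_j$ on $f_i$ explains the fraction

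$$\frac{s_i}{1+s_i}\quad\text{of the variance of }f_i,\qquad\text{where }s_i=\sum_j\frac{\gamma_j}{1-\gamma_j}.\tag{11}$$

If each node loads on at most one factor, the kernel is attractive by the Sherman–Morrison formula.

Take $N\ge n/2$ *candidate* nodes of equal variance. Each is independently *good* with probability $\pi=10k/N\le1/2$. A good candidate has loading $\gamma\le1/2$ on a uniformly random factor, and the other candidates are pure noise. All remaining readings depend only on the factors and on separate noise.

**Lemma 4.** *With probability at least $7/8$ there are at least $k$ good candidates. If a rule selects at most $k$ candidates, the number $L$ of good ones among them satisfies*

$$\mathbb EL\le20k\sqrt{\frac kn\Big(1+\frac{e^{2\gamma m}}d\Big)}.$$

*Proof.* The first claim follows from Chebyshev's inequality. For the second, reveal all values of the factors to the rule. The candidates are then conditionally independent.

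Consider one candidate. Let $\mathbb E_0$ denote expectation when it is pure noise, and let $\ell_i$ be the likelihood ratio for loading on $f_i$. Averaging $\ell_i$ over the values of $f_i$ gives one, so $\mathbb E_0\ell_i\ell_{i'}=1$ for $i\ne i'$. A Gaussian integral gives $\mathbb E_0\ell_i^2=(1-\gamma)^{-m}\le e^{2\gamma m}$.

Put $\ell=d^{-1}\sum_i\ell_i$. The posterior probability that the candidate is good is $\theta=\pi\ell/(1-\pi+\pi\ell)$, and

$$\mathbb E\theta^2=\mathbb E_0\frac{\pi^2\ell^2}{1-\pi+\pi\ell}\le2\pi^2\Big(1+\frac{e^{2\gamma m}}d\Big).$$

By Cauchy–Schwarz, $\mathbb EL\le\sqrt{kN\,\mathbb E\theta^2}$. Now use $N\pi=10k$ and $\pi\le20k/n$. $\square$

*Proof of Theorem 4(a).* Put

$$\Gamma=\frac{200}\alpha,\qquad d=\Big\lceil\frac{(80\Gamma r)^2}n\Big\rceil,\qquad b=\Big\lfloor\frac n{2d}\Big\rfloor,\qquad\gamma=\frac{\Gamma r}{k\sqrt b}.$$

For large $C$ we have $b\ge n/(4d)$, and $b$ is of order $\min(n,n^2/r^2)$. It follows that $b\ge4$, $\gamma\le1/40$ and $\gamma k/d\le1/40$.

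Give each factor $b$ *target* nodes with unit variance, loading $b^{-1/2}$ and bandwidth cost $1/r$. The other nodes are candidates with variance $1/n$ and cost $1/k$.

Suppose that there are at least $k$ good candidates. Take the first $k$, and let $a_i$ of them load on $f_i$. Then $\mathbb E\,\gamma\sum_ia_i^2\le\gamma(k+k^2/d)\le k/20$. With probability at least $9/10$ this quantity is at most $k/2$, and (11) gives

$$\mathbf{Opt}\ge\sqrt b\sum_i(a_i\gamma-a_i^2\gamma^2)\ge\Gamma r/2.$$

A feasible $A$ contains at most $r$ targets, and the candidates have total variance at most one. By (11),

$$Q(A)\le1+r+\sqrt b\sum_is_i\le4r+2\Gamma(r/k)L.$$

Suppose that $m\le\ln(nd/k)/(4\gamma)$. Lemma 4 gives $\mathbb EL\le30k(k/n)^{1/4}$, which is at most $k/(2\Gamma)$ for large $C$. Then $\mathbb EQ(A)\le5r$. With probability at least $9/10$, we have $Q(A)\le50r<\alpha\Gamma r/2$.

The rule thus succeeds with probability at most $1/8+2/10$. Since $nd\ge\max(n,r^2)$, the threshold on $m$ has the stated order. $\square$

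*Proof of Theorem 4(c).* Every assignment costs $1/k$. One special node can host only one application and has unit variance for both. All other readings have variance $1/(200n)$.

The readings of application 1 are independent. For application 2, take $d=1$ and let the special node read $f_1$ itself. The other nodes are candidates with $\gamma=1/k$. The inverse kernel has nonpositive entries between the special node and the good candidates, and no other off-diagonal entries. So the instance is attractive.

If there are at least $k$ good candidates, give $k-1$ of them to application 2 and give the special node to application 1. Then $s_1=1$ in (11), so $\mathbf{Opt}\ge3/2$. On the other hand, every feasible allocation has $Q\le1.01+2L/k$.

For $m\le\frac k4\ln(n/k)$ and large $C$, Lemma 4 gives $\mathbb EL\le k/100$. With probability at least $4/5$, we have $L\le k/20$ and hence $Q\le1.11<9/8$. The rule succeeds with probability at most $1/8+1/5$. $\square$

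### 6.2 Masked Sensors

*Proof of Theorem 4(b).* Every assignment costs $1/k$. Put $d=\lfloor k/2\rfloor$ and $b=\lfloor(n-2k)/d\rfloor$. Give each factor $b$ unit-variance targets with loading $b^{-1/2}$. Reserve two groups of $k$ nodes, and let any leftover nodes be independent with unit variance.

One group, chosen at random, is *live*. It reads

$$\frac1{\sqrt{2k}}\,O\begin{pmatrix}z\\ \eta f\end{pmatrix},$$

where $f=(f_1,\dots,f_d)$, the vector $z\in\mathbb R^{k-d}$ is independent standard noise, and $0<\eta\le1$. The orthogonal matrix $O$ is uniformly random and is fixed across snapshots. The other group reads the same expression with independent copies of $O$, $z$ and $f$. The kernel is positive definite, and the two groups have total variance at most one.

The live group determines $f$, so $\mathbf{Opt}\ge d\sqrt b$. Almost surely, any $k-d$ rows of $O$ are linearly independent on the first $k-d$ columns. As $\eta\to0$, the joint law of any $k-d$ live nodes and the targets therefore converges to a nonsingular law in which those nodes are independent of the targets.

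By (11), with probability tending to one, every feasible $A$ with at most $k-d$ live nodes has

$$Q(A)\le1+k+2k+o(1)\le4k.$$

This is below $\alpha d\sqrt b$ for large $C$. A successful rule must thus take more than $k-d\ge k/2$ live nodes, which amounts to identifying the live group.

Suppose that $m\le k-d$. Condition on the $d\times m$ matrix $\mathbf F$ of factor values and on all readings outside the live group. The data matrix of the live group is invariant in law under left rotations. Its law is therefore determined by that of its Gram matrix, which is proportional to $\mathbf Z^{\top}\mathbf Z+\eta^2\mathbf F^{\top}\mathbf F$. Here $\mathbf Z$ is a $(k-d)\times m$ standard Gaussian matrix.

Since $m\le k-d$, the Wishart matrix $\mathbf Z^{\top}\mathbf Z$ has a density. Translation is continuous in $L^1$, so the conditional law converges in total variation to a limit that does not depend on $\mathbf F$. The other group has the same limit. Hence the law of all the data converges to one that does not depend on which group is live. The success probability is at most $1/2+o(1)$, and we fix a small enough $\eta$. $\square$

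### 6.3 The Plug-In Objective

**Theorem 5.** *Let $\alpha\in(0,1)$ and $n\ge33$. There is an instance with two applications, diagonal kernels and $k=r=1$ on which maximizing $\sum_t\hat Q_t$ is not $\alpha$-accurate unless $m\ge\alpha(n-1)/24$.*

*Proof.* Let $K_1=I$ and $K_2=\operatorname{diag}(2/\alpha,1/n,\dots,1/n)$, so that $\mathbf{Opt}=2/\alpha$. Every plug-in value of application 2 is at most $\operatorname{tr}\hat K_2$. By Markov's inequality, this is at most $12/\alpha$ with probability at least $3/4$.

At a fixed node, the plug-in value of application 1 is at least $1/m$ times a chi-square variable with $n-1$ degrees of freedom. By Chebyshev's inequality, it is at least $(n-1)/(2m)$ with probability at least $3/4$.

If $m<\alpha(n-1)/24$, application 1 therefore wins with probability at least $1/2$. Its true QoM is $1<\alpha\,\mathbf{Opt}$. $\square$

On the same instance, the adjusted rule needs only $O(\sqrt n\log n)$ snapshots for fixed $\alpha$.

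## 7. CONCLUSION

We have determined how much Gaussian pilot data a near optimal allocation needs, for fixed accuracy and a fixed number of applications. With equal rates and no memory constraints, the answer up to logarithms is $\max(\sqrt n,k)$ for arbitrary kernels and $\min(\sqrt n,n/k)$ for attractive ones. The two agree until the network carries about $\sqrt n$ assignments and then move in opposite directions. Competition for the memory of a single high-variance node can remove the advantage of attractive kernels.

Our rules search over all feasible allocations, and it remains open whether a polynomial-time rule can match these bounds. We have not optimized the dependence on $\epsilon$ or $p$, and a factor $\log(n/k)$ remains in two entries of Table 1. As in [1], QoM is measured with the best predictor for the chosen nodes. Our bounds concern choosing those nodes, and fitting that predictor may take more data.
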